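\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bmat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{Mechanical normal form of parameter-dependent\\ state-space systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of real state-space systems may have a second order (mechanical) normal form at every parameter value and yet have none that is continuous in the parameters. This work determines how many parameters can always be accommodated. Consider a continuous family with $2n$ states and $p$ inputs on a compact polyhedron of dimension $k\geq1$. Suppose that $\rank[B,AB]=2p$ everywhere and that $g\geq2$ bounds the geometric multiplicities of the uncontrollable eigenvalues. Then a continuous transformation exists if $g+k\leq n-p$. For all such $g$ and $k$ there is a counterexample with $g+k=n-p+1$. Under the same assumptions, and on a connected parameter set, finitely many prescribed transformations can be interpolated if and only if their determinants have the same sign. The existence result and its optimality extend to normal forms of every order. Polynomial families that meet the assumptions at all complex parameter values have a polynomial transformation with polynomial inverse. Symmetry and definiteness of the coefficients are not imposed.
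\end{abstract}

\section{Introduction}
Identification and model reduction usually return a first order model, even when the plant is known to be mechanical. Positions and velocities then have to be recovered by a change of coordinates. Meyer and Srinivasan~\cite{meyer} and Salimbahrami and Lohmann~\cite{salim} studied such second order realizations, and Dorschky, Reis and Voigt~\cite{drv} treated symmetric systems. Mayet and Kammermeier~\cite{mk} posed the question for a pair $(A,B)$ with several inputs and called the result the mechanical normal form. The task amounts to making a square block Krylov matrix non-singular. It also arises in the reduction of matrix polynomials~\cite{nttz} and in randomized Krylov methods~\cite{chen}. All of these results concern one fixed system.

Actual plants depend on speed, payload, temperature or configuration. Interpolation of models and gain scheduling require coordinates that vary continuously with these parameters. The construction in~\cite{mk} uses a Jordan form and does not provide them. Such coordinates need not even exist. Each matrix
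\begin{equation}
A(\theta)=\bmat{0&1-\theta\\ 1+\theta&0},\qquad -1\leq\theta\leq1,
\label{eq:intro}
\end{equation}
is similar to the state matrix of a scalar second order equation. However, $\det[y,Ay]=(1+\theta)y_1^2-(1-\theta)y_2^2$ is non-positive at one end of the interval and non-negative at the other. So no continuous vector $y(\theta)$ keeps the Krylov matrix non-singular. Topological obstructions are also known for the classical canonical forms of multivariable systems~\cite{hazewinkel}.

The present work shows that all obstructions disappear if there are enough unactuated degrees of freedom. Let there be $n$ degrees of freedom, $p$ inputs and a compact polyhedron of parameters of dimension $k$. Assume the necessary condition $\rank[B,AB]=2p$, and let $g\geq2$ bound the geometric multiplicities of the uncontrollable eigenvalues. Then
\begin{equation}
g+k\leq n-p
\label{eq:bound}
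\end{equation}
guarantees a continuous normal form, and this bound is optimal (Thm.~\ref{thm:main}). Eigenvalues may collide, and Jordan structure and controllability indices may change. For $k\geq1$ the same assumptions also settle which local choices of coordinates extend to the whole parameter set (Thm.~\ref{thm:ext}).

The closest earlier result for families is the theorem of Forster and Swan~\cite{forster,swan67}. It states that a finitely generated module over a Noetherian ring of dimension $k$ has $g+k$ generators if it has $g$ generators locally. In system terms, $g+k$ additional inputs make a family controllable. The normal form demands much more, since the first Krylov blocks must form a basis. General position alone cannot achieve this, because singular square matrices have codimension one. Nevertheless, the bound turns out to be the same.

Several tools are borrowed. The chains of Sec.~\ref{sec:chains} appear in Hautus' proof of Heymann's lemma~\cite{hautus}. The step of Sec.~\ref{sec:balance} is a state-space version of Rosenbrock's adjustment of degrees~\cite{rosenbrock}. Thm.~\ref{thm:ext} has the form of a homotopy principle in the sense of Gromov~\cite{gromov}. The step that gives the optimal bound on general parameter sets, and also the extension theorem, is in Sec.~\ref{sec:convex}. It replaces non-singularity by a convex condition whose solvability fails only in high codimension.

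\section{Mechanical Normal Form of a Family}
Consider the system $\dot x=Ax+Bu$ with $N=\ell n$ states and $p$ inputs, where $\ell\geq2$ and $0\leq p\leq n$. Write $r=n-p$. A non-singular matrix $T$ is called a \emph{transformation to normal form of order $\ell$} if
\begin{equation}
TAT^{-1}=\bmat{0&I_{N-n}\\ *&*},\qquad TB=\bmat{0\\ I_p}.
\label{eq:nf}
\end{equation}
For $\ell=2$ this is the mechanical normal form of~\cite{mk}. In that case $Tx=(q,\dot q)$ with $q\in\R^n$, and the system reads
\[
\ddot q=A_1q+A_2\dot q+\bmat{0\\ I_p}u .
\]
As in~\cite{mk}, no condition is placed on $A_1$, $A_2$ or on an output equation.

The transformations can be described by matrices $Y$ of size $N\times r$. Define
\begin{equation}
G=[B,AB,\dots,A^{\ell-1}B],\qquad K(Y)=[G,Y,AY,\dots,A^{\ell-1}Y].
\end{equation}
Suppose that $K(Y)$ is non-singular. Put $V=[Y,B]$, and let $X^T$ consist of the last $n$ rows of $[V,AV,\dots,A^{\ell-1}V]^{-1}$. Then $X^TA^tV$ vanishes for $t<\ell-1$ and equals $I$ for $t=\ell-1$. With
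\begin{equation}
T^T=[X,A^TX,\dots,(A^T)^{\ell-1}X],
\label{eq:T}
\end{equation}
the product $T[V,\dots,A^{\ell-1}V]$ is block anti-triangular with identity blocks on the anti-diagonal. Hence $T$ is non-singular and satisfies Eq.~\eqref{eq:nf}. Conversely, Eq.~\eqref{eq:nf} forces $T$ to have the form~\eqref{eq:T}. The last $n$ columns of $T^{-1}$ then form a matrix $V=[Y,B]$ with the same relations.

The two constructions are mutually inverse and preserve continuity. Moreover,
\begin{equation}
\det T\cdot\det K(Y)=\pm1,
\label{eq:det}
\end{equation}
with a sign that depends only on the dimensions. It is therefore sufficient to study $Y$.

A real or complex pair $(A,B)$ is called \emph{$g$-admissible} if
\begin{equation}
\rank G=\ell p\qquad\text{and}\qquad \rank[A-\lambda I,B]\geq N-g\quad\text{for all }\lambda\in\C .
\label{eq:adm}
\end{equation}
Note that $g$ is only an upper bound. A controllable pair with $\rank G=\ell p$ is $g$-admissible for every $g\geq0$. If $K(Y)$ is non-singular, then $z\mapsto Y^Tz$ is injective on the left nullspace of $[A-\lambda I,B]$. Thus $r$-admissibility is necessary for a normal form.

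Two subspaces are used throughout:
\[
\mathcal W=\ker G^T,\qquad \mathcal U=\{z:\ z^TA^tB=0\text{ for all }t\geq0\}\subset\mathcal W .
\]
For a $g$-admissible pair, $\dim\mathcal W=\ell r$, and the eigenspaces of $A^T$ on $\mathcal U$ have dimension at most $g$. Splitting a non-zero polynomial $\mu$ into linear factors gives
\begin{equation}
\dim\{z\in\mathcal U:\ \mu(A^T)z=0\}\leq g\deg\mu .
\label{eq:kernel}
\end{equation}

The parameter set $\Theta$ is a compact polyhedron of dimension at most $k$, that is, it is homeomorphic to a finite simplicial complex of that dimension. Boxes and compact smooth manifolds are included. A family is $g$-admissible if each of its members is. Two topological facts are needed.
\begin{itemize}
\item[(T1)] Let $\mathcal B\subset\Theta\times\R^d$ be closed, with semialgebraic fibers of codimension at least $k+1$. Every continuous map $\Theta\to\R^d$ can be uniformly approximated by continuous maps whose graphs avoid $\mathcal B$. No change is needed on a closed set over which the graph already avoids $\mathcal B$. A proof is given in App.~\ref{app:gp}.
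\item[(T2)] The space of real $a\times(a-s)$ matrices of full column rank is $(s-1)$-connected. Deleting the last $s$ columns makes $GL_a(\R)$ a fiber bundle over it~\cite{steenrod}.
\end{itemize}

\subsection{Chains in General Position}\label{sec:chains}
A \emph{chain} of length $\kappa$ is a sequence $x_0,\dots,x_{\kappa-1}$ with $x_{t+1}=Ax_t+Bu_t$. The vectors $x_0$ and $u_t$ are free. Let $f=\sum_t f_t\lambda^t$ be a non-zero polynomial of degree $\nu<\kappa$. Then
\begin{equation}
\sum_t f_t\,z^Tx_t=0\ \text{ for all chains}\quad\Longrightarrow\quad z\in\mathcal U\ \text{ and }\ f(A^T)z=0 .
\label{eq:star}
\end{equation}
Indeed, the coefficient of $x_0$ gives $z^Tf(A)=0$. The coefficients of $u_{\nu-1},\dots,u_0$, taken in this order, give $z^TA^tB=0$ for $t=0,\dots,\nu-1$. Division by $f$ extends this to all $t$.

Now take $j$ chains $(x_{i,t})$ whose lengths satisfy
\begin{equation}
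\kappa_i\geq1,\qquad \max_i\kappa_i-\min_i\kappa_i\leq1,\qquad \kappa_1+\dots+\kappa_j=\ell r-s
\label{eq:lengths}
\end{equation}
for some $s\geq0$. Collect their free data in a vector $w$, and their members as the columns of a matrix $\Gamma(w)$. The matrix $[G,\Gamma(w)]$ is $s$ columns short of being square.

\begin{lemma}\label{lem:chains}
Let $(A,B)$ be $g$-admissible and $j\geq g$. The vectors $w$ for which $[G,\Gamma(w)]$ lacks full column rank form an algebraic set of codimension at least $s+1$. This holds over $\R$ and over $\C$.
\end{lemma}

\begin{proof}
It suffices to work over $\C$. A rank defect gives a non-zero tuple of polynomials $f_i=\sum_tf_{i,t}\lambda^t$ with $\deg f_i<\kappa_i$ and
\begin{equation}
\sum_{i,t}f_{i,t}\,z^Tx_{i,t}=0\qquad\text{for all }z\in\mathcal W .
\label{eq:rel}
\end{equation}
Let $\mu$ be the monic greatest common divisor of the $f_i$ and the characteristic polynomial of $A$. There are finitely many possibilities for $\mu$. Its degree satisfies $\delta\leq\max_i\kappa_i-1\leq\min_i\kappa_i$. Hence the tuples divisible by $\mu$ form a projective space of dimension $\ell r-s-j\delta-1$.

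For a fixed tuple, Eq.~\eqref{eq:rel} is linear in $w$. By Eq.~\eqref{eq:star}, a vector $z$ for which it holds identically lies in $\mathcal U$ and satisfies $\mu(A^T)z=0$. By Eq.~\eqref{eq:kernel}, at least $\ell r-g\delta$ independent conditions on $w$ remain. Subtracting the dimension of the space of tuples leaves codimension at least $s+1+(j-g)\delta$.
\end{proof}

\subsection{Completion by a Matrix Inequality}\label{sec:convex}
In this subsection all data are real. A pair $(w,H)$ with $H\in\R^{N\times s}$ is called \emph{complete} if $[G,\Gamma(w),H]$ is non-singular. Fix $h\geq1$ with $2h\leq s$. The aim is to move $H$ into the linear space
\[
\mathcal L=\bigl\{[Y',AY',H']:\ Y'\in\R^{N\times h},\ H'\in\R^{N\times(s-2h)}\bigr\},
\]
which depends on the parameter through $A$. Call $(w,H)$ \emph{exceptional} if there is a non-zero $Z\in\R^{N\times h}$ such that the $N\times s$ matrix $R=[-A^TZ,Z,0]$ satisfies
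\begin{equation}
[G,\Gamma(w)]^TR=0\qquad\text{and}\qquad H^TR=R^TH .
\label{eq:exc}
\end{equation}
This condition is semialgebraic. It is also closed in $(A,B,w,H)$, because $Z$ can be normalized.

\begin{lemma}\label{lem:convex}
Let $(A,B)$ be continuous on $\Theta$, and let the exceptional pairs have codimension at least $k+1$ at every parameter value. Let $(w,H)$ be a continuous family of complete pairs with $H\in\mathcal L$ on a closed, possibly empty set $\Theta_0$. Then $(w,H)$ can be deformed through complete pairs, without change on $\Theta_0$, until $H\in\mathcal L$ on all of $\Theta$.
\end{lemma}

\begin{proof}
For a complete pair let $\Pi$ consist of the last $s$ rows of $[G,\Gamma(w),H]^{-1}$. With $\sym Q=(Q+Q^T)/2$, consider the linear matrix inequality
\begin{equation}
\sym(\Pi L)>0,\qquad L\in\mathcal L .
\label{eq:lmi}
\end{equation}
It is solvable unless the pair is exceptional. To see this, suppose that $L\mapsto\sym(\Pi L)$ does not map $\mathcal L$ onto the symmetric matrices. Then some symmetric $S\neq0$ satisfies $\tr(S\Pi L)=0$ for all $L\in\mathcal L$. The non-zero matrix $R=\Pi^TS$ is orthogonal to $\mathcal L$, and therefore has the form $[-A^TZ,Z,0]$. It satisfies $[G,\Gamma(w)]^TR=0$ and $H^TR=S$, so the pair is exceptional.

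Let $L_0\in\mathcal L$ be formed from the first $h$ and the last $s-2h$ columns of the given $H$. On $\Theta_0$ one has $L_0=H$ and $\Pi L_0=I$. By compactness there are $\varepsilon>0$ and an open neighborhood $\mathcal N$ of $\Theta_0$ with two properties. Every pair within distance $\varepsilon$ of the given one is complete, and over $\mathcal N$ the matrix $L_0$ solves Eq.~\eqref{eq:lmi} for every such pair.

By (T1), choose an $\varepsilon$-approximation that is nowhere exceptional. Blend it with the given family by a cutoff function, so that the result equals the given family on $\Theta_0$ and the approximation outside $\mathcal N$. Deform linearly to this result and call it $(w,H)$ again.

Now Eq.~\eqref{eq:lmi} is solvable at every parameter value. A solution with frozen $(Y',H')$ remains a solution nearby, and the solution sets are convex. A partition of unity therefore gives a continuous solution $L$ with $L=L_0$ on $\Theta_0$. For $0\leq\tau\leq1$, the matrix
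\[
\Pi\bigl((1-\tau)H+\tau L\bigr)=(1-\tau)I+\tau\Pi L
\]
has positive definite symmetric part and is thus non-singular. Hence the segment from $H$ to $L$ consists of complete pairs.
\end{proof}

It remains to estimate the size of the exceptional set. Let $R$ have rank $\rho$. As $H$ varies, $H^TR$ runs through all $s\times s$ matrices whose rows lie in the row space of $R$. These form a space of dimension $s\rho$, and the symmetric ones form a subspace of dimension $\rho(\rho+1)/2$. The second part of Eq.~\eqref{eq:exc} therefore imposes exactly
\begin{equation}
s\rho-\tfrac12\rho(\rho+1)
\label{eq:symcount}
\end{equation}
independent conditions on $H$.

\begin{lemma}\label{lem:count}
Let $(A,B)$ be $g$-admissible, $j\geq\max(g,2)$, $k\geq1$, $s=k+1$ and $h=1$. Then the exceptional pairs have codimension at least $k+1$.
\end{lemma}

\begin{proof}
Here $Z$ is a vector $z\in\mathcal W$, which matters only up to scaling. Put $x_{i,\kappa_i}=Ax_{i,\kappa_i-1}$. The first part of Eq.~\eqref{eq:exc} implies $z^Tx_{i,t}=0$ for $0\leq t\leq\kappa_i$.

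If $z\in\mathcal U$, let $\delta$ be the degree of its minimal polynomial under $A^T$. Otherwise let $\delta=\infty$. Since $z^TB=0$, the choice of a last input is immaterial, and Eq.~\eqref{eq:star} applies to the prolonged chains. Thus chain $i$ is subject to at least $\min(\delta,\kappa_i+1)$ independent conditions. By Eq.~\eqref{eq:symcount}, there are $k$ conditions on $H$ if $\rho=1$, and $2k-1\geq k$ conditions if $\rho=2$.

Suppose that $\delta\leq\max_i\kappa_i$. There are finitely many possible minimal polynomials. By Eq.~\eqref{eq:kernel}, the line spanned by $z$ varies in a set of dimension at most $g\delta-1$. The resulting codimension is at least $j\delta+k-(g\delta-1)\geq k+1$.

Suppose that $\delta>\max_i\kappa_i$. An eigenvector of $A^T$ in $\mathcal W$ has $\delta=1$, so now $\rho=2$. There are $\ell r-s+j$ conditions on $w$, and the line varies in a set of dimension at most $\ell r-1$. The codimension is at least
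\[
(\ell r-s+j)+(2k-1)-(\ell r-1)=k+j-1\geq k+1 .\qedhere
\]
\end{proof}

\subsection{Subsequent Balancing of the Chains}\label{sec:balance}
The preceding steps produce chains of unequal lengths. The lengths can be equalized without any case distinction in the parameters.

\begin{lemma}\label{lem:balance}
Suppose that the columns of $G$ and the members of $r$ non-empty chains form a basis at every parameter value, and that all data are continuous. Then there is a continuous $Y$ for which $\det K(Y)$ equals the determinant of this basis up to sign. If the data are polynomial and the determinant is constant, then $Y$ is polynomial.
\end{lemma}

\begin{proof}
The mean length is $\ell$. If the lengths are not all equal, take chains $x_0,\dots,x_{a-1}$ and $y_0,\dots,y_{b-1}$ with $a>\ell>b$. Put $y_b=Ay_{b-1}$, and let $\beta$ be the coefficient of $x_{a-1}$ in the expansion of $y_b$ in the basis. Delete $x_{a-1}$ and replace the second chain by
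\begin{equation}
y'_t=y_t+(1-\beta)\,x_{t+a-1-b},\qquad t=0,\dots,b .
\label{eq:transfer}
\end{equation}
This is a chain of length $b+1$. For $t<b$, only a multiple of a retained basis vector has been added to $y_t$. The vector $y'_b$ has coefficient $1$ at the deleted vector $x_{a-1}$. Hence the determinant changes at most in sign. The coefficient $\beta$ is continuous, and it is polynomial in the second case.

After finitely many steps all lengths equal $\ell$. Let $Y$ contain the first members of the chains. Since $x_t-A^tx_0\in\ran G$ for $t<\ell$, the claim follows.
\end{proof}

The three steps combine to the main result.

\begin{theorem}[Normal Form of a Family]\label{thm:main}
Consider a family with $N=\ell n$ states and $p$ inputs, where $\ell\geq2$, and let $g+k\leq n-p$.
\begin{itemize}
\item[(a)] If $g\geq2$, every continuous $g$-admissible real family on a compact polyhedron of dimension at most $k$ has a continuous transformation to the normal form~\eqref{eq:nf}.
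\item[(b)] If the polyhedron is contractible, $g\geq1$ suffices.
\item[(c)] Let $g\geq1$, let $A$ and $B$ have entries in $\R[\theta_1,\dots,\theta_k]$, and let the pair be $g$-admissible at every $\theta\in\C^k$. Then there is a transformation for which $T$ and $T^{-1}$ have entries in $\R[\theta_1,\dots,\theta_k]$.
\end{itemize}
Conversely, let $\ell\geq2$, $p\geq0$, $k\geq1$ and $g+k=n-p+1$. There is a continuous $g$-admissible family that has a normal form at every point but no continuous transformation. Its parameter set can be the projective space $\R P^k$ if $g\geq2$, and the cube $[0,1]^k$ if $g\geq k$.
\end{theorem}

\begin{proof}
In all three cases take $j=r-k\geq g$ chains. The lengths can be chosen according to Eq.~\eqref{eq:lengths} for $s=k$ and for $s=k+1$, because $\ell r-k-1\geq r-k$.

For (b), let $s=k$. Lemma~\ref{lem:chains} and (T1) give a continuous $w$ for which $[G,\Gamma(w)]$ has full column rank everywhere. This matrix function is null-homotopic, since $\Theta$ is contractible. By (T2) it can be completed continuously by $k$ columns. Each new column is a chain of length one. There are now $r$ chains, and Lemma~\ref{lem:balance} applies.

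For (c), let again $s=k$. By Lemma~\ref{lem:chains}, the complex vectors $w$ that fail at some $\theta\in\C^k$ lie in a proper algebraic subset. Choose a constant real $w$ outside it. The maximal minors of $[G,\Gamma(w)]$ have no common complex zero, so this matrix has a polynomial left inverse. Its cokernel is thus projective. By the Quillen--Suslin theorem~\cite{lam}, finitely generated projective modules over a polynomial ring over a field are free. Hence the matrix can be completed by $k$ polynomial columns to one with non-zero constant determinant. Apply Lemma~\ref{lem:balance} and Eqs.~\eqref{eq:T} and~\eqref{eq:det}.

For (a), the case $k=0$ follows from (b). For $k\geq1$ let $s=k+1$, and choose $w$ as in (b). The space of full rank matrices is now $k$-connected. So $[G,\Gamma(w)]$ is again null-homotopic and has a continuous completion $H$. By Lemmas~\ref{lem:convex} and~\ref{lem:count}, one may assume $H=[y,Ay,H']$. This adds one chain of length two and $k-1$ chains of length one. Once more there are $r$ chains, and Lemma~\ref{lem:balance} applies.

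The counterexamples are constructed in App.~\ref{app:sharp}.
\end{proof}

For controllable families with $\rank G=\ell p$, the theorem allows $n-p-2$ parameters in general and $n-p-1$ on a box. For $k=0$ it says that a single pair has a normal form exactly if it is $r$-admissible, the case $r=0$ being trivial. This condition differs from the one stated in~\cite[Thm.~2.1]{mk}, see App.~\ref{app:single}.

\subsection{Extension and Non-Uniqueness of the Transformation}
From now on let $\ell=2$. In applications, second order models are often fixed at some operating points in advance. The question is then whether these choices fit together.

Call a continuous $\Phi:\Theta\to\R^{N\times2r}$ a \emph{frame} if $[G,\Phi]$ is non-singular everywhere. Call it \emph{mechanical} at a point if it has the form $[Y,AY]$ there. A transformation can only be extended if its mechanical frame extends as an arbitrary frame. The next theorem shows that this is the only obstruction.

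\begin{theorem}[Extension of Transformations]\label{thm:ext}
Let $\ell=2$, $g\geq2$, $k\geq1$ and $g+k\leq n-p$. Consider a continuous $g$-admissible real family on a compact polyhedron $\Theta$ of dimension at most $k$. Every frame that is mechanical on a closed subpolyhedron $\Theta_0$ can be deformed through frames, without change on $\Theta_0$, into one that is mechanical on all of $\Theta$.
\end{theorem}

\begin{proof}
Put $h=\lfloor k/2\rfloor+1$, $s=2h$ and $j=r-h$. Then
\begin{equation}
k+1\leq s\leq\min(2k,r),\qquad j\geq g .
\label{eq:range}
\end{equation}
Use $j$ chains of length two. Their inputs affect neither the rank of $[G,\Gamma(w)]$ nor Eq.~\eqref{eq:exc}, and are set to zero. Thus $w$ is a matrix $Y_1\in\R^{N\times j}$ and $\Gamma=[Y_1,AY_1]$. Reorder the columns of all frames so that a mechanical frame reads $[Y_1,AY_1,Y',AY']$.

The given frame $\Phi$ defines $Y_1$ on $\Theta_0$. By Lemma~\ref{lem:chains} and (T1), extend it to $\Theta$ so that $[G,\Gamma]$ has full column rank. Consider the bundle over $\Theta$ of $N\times2j$ matrices whose columns are independent modulo $\ran G$. Both $\Gamma$ and the first $2j$ columns of $\Phi$ are sections, and they agree on $\Theta_0$. By (T2) the fiber is $(s-1)$-connected, hence $k$-connected. The two sections are therefore homotopic relative to $\Theta_0$.

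By (T2) this homotopy lifts to frames. So one may assume $\Phi=[\Gamma,H]$ with $H\in\mathcal L$ on $\Theta_0$. App.~\ref{app:count} shows that the exceptional pairs have codimension at least $k+1$ for the present values of $j$, $s$ and $h$. Since $s=2h$, Lemma~\ref{lem:convex} yields a mechanical frame.
\end{proof}

\begin{corollary}\label{cor:class}
Under the assumptions of Thm.~\ref{thm:ext} the following holds.
\begin{itemize}
\item[(a)] Let $\Theta$ be connected. Transformations prescribed at finitely many distinct points extend to a continuous transformation if and only if their determinants have the same sign.
\item[(b)] If $g+k<n-p$, the homotopy classes of continuous transformations correspond one-to-one to the homotopy classes of maps $\Theta\to GL_{2r}(\R)$.
\item[(c)] For a single $g$-admissible pair, the space of all transformations has exactly two path components, distinguished by the sign of $\det T$. Its homotopy groups in degrees below $r-g$ are those of $GL_{2r}(\R)$.
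\end{itemize}
\end{corollary}

\begin{proof}
Fix a frame $\Phi_0$, which exists by Thm.~\ref{thm:main}. Every frame is uniquely of the form $\Phi_0Q+GQ'$, where $Q$ takes values in $GL_{2r}(\R)$ and $Q'$ is arbitrary.

In (a), necessity is clear. If the signs agree, Eq.~\eqref{eq:det} shows that the prescribed values of $Q$ lie in one path component of $GL_{2r}(\R)$. Hence $Q$ and $Q'$ extend to $\Theta$, and Thm.~\ref{thm:ext} applies.

In (b), surjectivity is the case $\Theta_0=\emptyset$. For injectivity apply the theorem, with $k+1$ in place of $k$, to $\Theta\times[0,1]$ and its subset $\Theta\times\{0,1\}$.

In (c), apply the theorem to the constant family on a ball of dimension at most $r-g$, with $\Theta_0$ its boundary. This shows that the inclusion of the mechanical frames into all frames is $(r-g)$-connected.
\end{proof}

Part (c) bears on the isospectral flows of Garvey et al.~\cite{garvey}. Let $p=0$ and $n\geq3$, and consider two second order systems with no eigenvalue of geometric multiplicity $n$. If their state matrices are similar through a real matrix of positive determinant, then they are joined by a path of second order systems with constant Jordan form. This is the case $g=n-1$, $k=1$.

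\section{Numerical Implementation}
In~\cite{mk} a non-singular solution is sought by minimizing a non-convex cost function. The proof of Thm.~\ref{thm:main}(b) requires no such search. Let $(A,B)$ be polynomial and $g$-admissible on a box in $\R^k$, with $g\geq1$ and $g+k\leq r$. No assumption is made at complex parameter values.
\begin{enumerate}
\item Choose $j=r-k$ lengths according to Eq.~\eqref{eq:lengths} with $s=k$. Draw one constant Gaussian vector $w$.
\item Let $P(\theta)$ be the orthogonal projector onto $\ker[G,\Gamma(w)]^T$. Choose an orthonormal basis $H$ of its range at the center of the box. Transport it along rays by $\dot H=(\dot PP-P\dot P)H$, where the dot denotes the derivative along the ray.
\item Regard the $k$ columns of $H$ as chains of length one and apply Eq.~\eqref{eq:transfer}. This takes $k(\ell-1)$ steps.
\item Form $T$ by Eq.~\eqref{eq:T}.
\end{enumerate}
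The first step succeeds on the whole box with probability one. Indeed, by Lemma~\ref{lem:chains} the failing pairs $(\theta,w)$ form a semialgebraic set whose dimension is smaller than the number of entries of $w$. The equation in the second step preserves $H^TH=I$ and $PH=H$.

Since the box is compact, $K(Y)$ stays non-singular when $Y$ is replaced by a sufficiently close polynomial. The transformation and the normal form are then rational in $\theta$ and have no poles on the box. These statements refer to exact arithmetic. Long chains may be ill-conditioned, and no bound on the condition number of $T$ is claimed.

\subsection{Extension for descriptor and delay systems}
Consider $F\dot x=Ax+Bu$ with $2n$ states, where the continuous matrix $F$ may be singular and may change rank. Assume that $\lambda_0F-A$ is non-singular on $\Theta$ for some real $\lambda_0$. Put $\tilde A=F(\lambda_0F-A)^{-1}$, and suppose that $(\tilde A,B)$ satisfies Thm.~\ref{thm:main}(a) or~(b) with $\ell=2$.

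Then there is a continuous $X$ with $X^TB=0$ for which $\tilde T=[X,\tilde A^TX]^T$ is non-singular. Multiplication by $\lambda_0F-A$ shows that $[F^TX,A^TX]^T$ is non-singular as well. Multiply the system from the left by $\tilde T$. The first $n$ equations state that $q=X^TFx$ has the derivative $X^TAx$. The remaining ones take the form
\[
M\ddot q=A_1q+A_2\dot q+\bmat{0\\ I_p}u
\]
with continuous coefficients and a possibly singular mass matrix $M$.

In Thm.~\ref{thm:main}(c), the variables $\theta_1,\dots,\theta_k$ may be read as operators of constant delay. Under the assumptions of that part, a first order system with $k$ delays is thus equivalent to a retarded system of order $\ell$. The change of variables and its inverse involve only finitely many delayed values.

\section{Conclusion}
For $g$-admissible families with $g\geq2$, the number of parameters for which a continuous normal form is guaranteed on compact polyhedra is exactly $n-p-g$. This holds for every order. In the mechanical case, the same range admits no obstruction to extending a transformation other than extending an arbitrary basis.

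The exact threshold is not determined here for $g\leq1$ on general parameter sets, nor for boxes with $g<k$. Other open questions are the extension theorem for $\ell>2$ and the preservation of symmetry and definiteness along a family.

\appendix
\section{General Position for Continuous Families}\label{app:gp}
The proof of (T1) follows a construction of Uspenskij~\cite{uspenskij}. Let $f$ be the given map and $\varepsilon>0$. Let $\Omega_\theta$ be the open $\varepsilon$-ball around $f(\theta)$ with the fiber $\mathcal B_\theta$ removed. This set is non-empty. By transversality, every map from a finite complex of dimension at most $k-1$ into $\Omega_\theta$ extends to the cone over the complex. Since $\mathcal B$ is closed, a compact subset of $\Omega_\theta$ lies in $\Omega_{\theta'}$ for all nearby $\theta'$.

Finite families $\mathcal C_0,\dots,\mathcal C_k$ of closed sets are now constructed, each of which covers $\Theta$ by its interiors. Let $\Delta^i_\theta$ be the complex whose simplices are the collections of sets containing $\theta$, with at most one set from each of $\mathcal C_0,\dots,\mathcal C_i$. Its dimension is at most $i$. At the same time, a map $\psi$ on the union of these complexes is constructed with $\psi(\Delta^i_\theta)\subset\Omega_\theta$. The induction starts with $\Delta^{-1}_\theta=\emptyset$, whose cone is a point.

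Suppose that stage $i-1$ is complete, where $i\leq k$. For each $\theta$, extend $\psi$ from $\Delta^{i-1}_\theta$ to its cone within $\Omega_\theta$. Choose a closed neighborhood $C$ of $\theta$ so small that, for $\theta'\in C$, the image of the cone lies in $\Omega_{\theta'}$ and $\Delta^{i-1}_{\theta'}\subset\Delta^{i-1}_\theta$. Let $\mathcal C_i$ consist of finitely many such sets whose interiors cover $\Theta$. Identifying each $C$ with the apex of its cone defines $\psi$ at stage $i$.

Take the barycentric subdivision of a sufficiently fine triangulation of $\Theta$. Send the barycenter of each $i$-simplex to a member of $\mathcal C_i$ that contains its star. This defines a simplicial map $\sigma$ with $\sigma(\theta)\in\Delta^k_\theta$. The composition $\psi\circ\sigma$ is the required approximation.

Finally, suppose that the graph of $f$ avoids $\mathcal B$ over a closed set. For small $\varepsilon$, the $\varepsilon$-balls avoid $\mathcal B$ over a neighborhood of that set. There the approximation can be blended with $f$ by a cutoff function.

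\section{Codimension of the Exceptional Pairs}\label{app:count}
Fix one pair $(A,B)$ in the setting of Thm.~\ref{thm:ext}. Thus $\dim\mathcal W=2r$, $j+h=r$ and $R=[-A^TZ,Z]$. The solutions of Eq.~\eqref{eq:exc} are sorted by the subspace $\mathcal Z=\ran R\subset\mathcal W$. Write
\[
\dim\mathcal Z=\rho,\qquad \dim(\mathcal Z+A^T\mathcal Z)=\rho+c .
\]
By Eq.~\eqref{eq:range}, $1\leq\rho\leq\min(2k,r)$.

\subsection{Structure of the Subspace}
Let $\mathcal Z_t$ be the set of $z$ with $z,A^Tz,\dots,(A^T)^{t-1}z\in\mathcal Z$. Then $\mathcal Z_1=\mathcal Z$ and $\dim\mathcal Z_2=\rho-c$. These spaces decrease to an invariant subspace $\mathcal I\subset\mathcal U$, whose dimension is denoted by $i$. The matrix $A^T$ induces injections
\[
\mathcal Z_{t+1}/\mathcal Z_{t+2}\longrightarrow\mathcal Z_t/\mathcal Z_{t+1}.
\]
Choose compatible bases of these quotients, starting with the last non-zero one. This gives a basis of $\mathcal Z/\mathcal I$ of the form
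\[
(A^T)^tz_a,\qquad 1\leq a\leq c,\quad 0\leq t<m_a .
\]
The columns of $Z$ lie in $\mathcal Z_2$, so $\mathcal Z=\mathcal Z_2+A^T\mathcal Z_2$. The injection for $t=1$ is therefore onto, and all $m_a\geq2$. Consequently,
\[
\rho=2c+i+m\qquad\text{with }m\geq0 .
\]

\subsection{Number of Subspaces}
Over $\C$, an invariant subspace of $\mathcal U$ of dimension $i$ is obtained by choosing $i$ successive eigenlines in quotients of $\mathcal U$. Passing to a quotient does not enlarge the cokernel of $A^T-\lambda I$. All eigenspaces involved thus have dimension at most $g$. Hence $\mathcal I$ varies in a set of dimension at most $i(g-1)$, and the same bound holds over $\R$.

For fixed $\mathcal I$ and fixed lengths $m_a$, the subspace $\mathcal Z$ is determined by $z_1,\dots,z_c\in\mathcal W/\mathcal I$. These have $c(2r-i)$ coordinates. The subspace does not change if small multiples of $(A^T)^tz_b$ with $0\leq t\leq m_b-m_a$ are added to $z_a$. This gives one free coefficient for each index and at least two for each unordered pair of distinct indices, hence at least $c^2$ in total. Therefore $\mathcal Z$ varies in a set of dimension at most
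\[
D=i(g-1)+c(2r-i)-c^2 .
\]

\subsection{Count of the Conditions}
For fixed $\mathcal Z$, the matrix $Z$ has at most $h(\rho-c)$ free coordinates, and one of them is a scaling. For fixed $Z$, the columns of $Y_1$ must be orthogonal to $\mathcal Z+A^T\mathcal Z$, which gives $j(\rho+c)$ conditions. The conditions on $H$ are counted by Eq.~\eqref{eq:symcount} with $s=2h$. The exceptional pairs of this type thus have codimension at least $1+\chi$, where
\begin{align*}
\chi&=r(\rho+c)-\tfrac12\rho(\rho+1)-D\\
&=c(r-1-c)+m\Bigl(r-1-c-\frac{\rho-1}{2}\Bigr)+i\Bigl(r-g-\frac{\rho-1}{2}\Bigr).
\end{align*}
There are finitely many types, so it suffices to show $\chi\geq k$.

If $c=0$, then $i=\rho$ and $m=0$. Hence $\chi\geq\rho\,(k-(\rho-1)/2)$. The right-hand side is concave in $\rho$ and equals $k$ at $\rho=1$ and at $\rho=2k$.

If $c\geq1$, then $c\leq\rho/2\leq k\leq r-2$. The first term is therefore at least $r-2\geq k$. The third term is non-negative, because $r-g\geq k$ and $\rho\leq2k$. If $m\geq1$, then $c\leq(\rho-1)/2$, and the bracket in the second term is at least $r-\rho\geq0$. This completes the count.

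\section{Examples without a Continuous Transformation}\label{app:sharp}
Let $r=g+k-1$ with $k\geq1$. Take the direct sum of an unforced system $A_0(\theta)$ with $\ell r$ states and of $p$ integrator chains of length $\ell$, each with its own input. If all geometric multiplicities of $A_0$ are at most $g$, the family is $g$-admissible. Since $g\leq r$, each member then has a normal form.

Suppose that left eigenspaces of $A_0$ for real eigenvalues form a vector bundle $\xi$ of rank $g$ over a space that maps continuously to $\Theta$. Given a continuous transformation, the map $z\mapsto Y^Tz$ embeds $\xi$ in the trivial bundle of rank $r$. The complement has rank $k-1$. By the Whitney product formula~\cite{ms}, the inverse of the total Stiefel--Whitney class of $\xi$ must then vanish in degree $k$. The following families violate this condition.

\subsection{Case 1: Projective Space, $g\geq2$}
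This example is built on the bundle that is classically used to bound numbers of generators from below~\cite{swan62}. Let $\Lambda_1$ and $\Lambda_2$ be diagonal of sizes $k+1$ and $\ell r-g-k$, with all diagonal entries non-zero and mutually distinct. For a unit vector $v\in\R^{k+1}$ put
\[
A_0(v)=\blkdiag\bigl((I-vv^T)\Lambda_1,\ 0_{(g-1)\times(g-1)},\ \Lambda_2\bigr).
\]
This matrix is even in $v$ and defines a family on $\R P^k$. For $\lambda\neq0$, the matrix $A_0-\lambda I$ differs by rank one from a diagonal matrix with at most one zero on the diagonal. Its nullity is thus at most $2\leq g$.

For $\lambda=0$, the left nullspaces form the sum of the tautological line bundle and a trivial bundle of rank $g-1$. Its total class is $1+e$, where $e$ generates $H^1(\R P^k;\mathbb Z_2)$. The inverse class contains the term $e^k\neq0$.

\subsection{Case 2: Cube, $g\geq k$}
The cube contains a collar $(S^1)^{k-1}\times[-1,1]$ of an embedded torus, with coordinates $\alpha_1,\dots,\alpha_{k-1},t$. Define
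\[
E(t)=\bmat{0&1\\ 1-t^2&0},\qquad E'(t)=\bmat{0&1+t\\ 1-t&0},
\]
and let $Q_a$ be the rotation through the angle $\alpha_a/2$. On the collar, let $A_0^T$ be the direct sum of the following blocks:
\begin{itemize}
\item $Q_aE(t)Q_a^T$ for $a=1,\dots,k-1$, which is $2\pi$-periodic in $\alpha_a$;
\item $E'(t)$ and $g-k$ copies of $E(t)$;
\item a constant diagonal matrix of size $\ell r-2g$ with distinct entries greater than one.
\end{itemize}
None of the $g$ blocks of size two is scalar, so all geometric multiplicities are at most $g$. The matrices with a larger multiplicity form a closed algebraic set of codimension at least $(g+1)^2-1\geq k+1$. By Tietze's theorem and (T1), the family extends to the cube with the same bound.

Substitute $t=\cos\alpha_k$ and consider the eigenvalue $\lambda=\sin\alpha_k$. The eigenvectors of the three kinds of blocks of size two are
\[
Q_a\bmat{1\\ \lambda},\qquad \bmat{\cos(\alpha_k/2)\\ \sin(\alpha_k/2)},\qquad \bmat{1\\ \lambda}.
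\]
They span a bundle over $(S^1)^k$ with total class $\prod_{a=1}^k(1+e_a)$, where the $e_a$ are the standard generators of the first cohomology. Since $e_a^2=0$, this class is its own inverse. It contains the term $e_1\cdots e_k\neq0$. For $g=k=1$ and $\ell=2$, the family on the collar is that of Eq.~\eqref{eq:intro}.

\section{The Criterion for a Single System}\label{app:single}
Besides $\rank[B,AB]=2p$, Thm.~2.1 of~\cite{mk} requires the orthogonal compression of $A$ to $\mathcal W$ to have rank at least $r$. This requirement is neither sufficient nor necessary, and has to be replaced by Eq.~\eqref{eq:adm} with $g=r$.

First, take one double integrator together with the unforced system $\dot x=x$ on $\R^2$. Here $r=1$ and the compression has rank two. Yet the uncontrollable eigenvalue has geometric multiplicity two, so there is no normal form.

Second, take two triple integrators, each with its own input. Here $r=1$ and the compression is zero. Yet the pair is controllable with $\rank[B,AB]=4$, so Thm.~\ref{thm:main}(b) provides a normal form.

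\end{document}
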